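\documentclass[11pt]{article}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\ent}{\mathsf e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The exact pressure of the deep Hopfield network,\\ and a gap that further replica symmetry breaking does not close}
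\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting quenched pressure of the deep Hopfield network with Rademacher patterns, for any fixed depth and fixed layer proportions, at every positive load and temperature. The answer is a variational formula whose pattern term is built from tridiagonal matrices. The replica symmetric and one-step expressions of Agliari, Albanese, Alemanno and Fachechi retain only the diagonals of these matrices. We prove that, with three or more layers, the true pressure is strictly larger than the diagonal version of the variational formula at every positive load and temperature, even when arbitrarily many steps of replica symmetry breaking are allowed. We also find the exact ergodic region. With three or more layers, the earlier replica symmetric expression is too small at every point of this region.
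\end{abstract}

\tableofcontents

\section{Introduction}

The Hopfield network is the marginal of a Boltzmann machine with one Gaussian hidden layer, and a layered version of the machine gives a modular associative memory. The deep Hopfield network (DHN) of Agliari, Albanese, Alemanno and Fachechi \cite{AAAF} arises in this way. It has $K+1$ layers of binary neurons, with Hebbian couplings inside each layer and between adjacent layers. Equivalently, $K$ Gaussian hidden layers each join two consecutive binary ones. Assuming a replica symmetric (RS) or one-step replica symmetry breaking (1RSB) structure, \cite{AAAF} derives expressions for its pressure in which every hidden layer is described by its own scalar overlap. It is natural to ask how close to the true pressure this scheme comes when more steps are added.

Much is now known about neighbouring models. For $K=1$ the DHN is the ordinary Hopfield model \cite{AGS}. Its high-temperature phase was treated by Talagrand \cite{Tal}, and its pressure at all loads and temperatures was recently identified by Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{Ali}; see also \cite{CCM} for Gaussian patterns and \cite{BD} for the existence of the limit. Non-convex multi-species Ising spin glasses, which include the other model studied in \cite{AAAF}, were solved in \cite{CIM,BM}. The one-layer Ising perceptron with Gaussian patterns and a bounded potential was solved in \cite{OAI}. Multi-species Hopfield models at low load were studied in \cite{AMT}. None of these results covers the DHN with $K\ge2$ at positive load. There, the patterns of an inner layer feed two hidden layers at once, so the hidden overlaps form a matrix.

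Here we solve the DHN for fixed $K$ and fixed layer proportions, at every positive load and temperature (Theorem~\ref{thm:main}). No assumption is made on the overlaps or on the number of retrieved patterns. The solution shows that the interpolation of \cite{AAAF} leaves out the overlaps between consecutive hidden layers, and it lets us measure the consequences. We find the exact ergodic region (Theorem~\ref{thm:erg}), and show that for $K\ge2$ the RS expression of \cite{AAAF} is wrong throughout it (Corollary~\ref{cor:RS}). We then complete the scheme of \cite{AAAF} to a variational formula with arbitrarily many steps, using the rule that is exact for $K=1$. For $K\ge2$ the true pressure lies strictly above this completed formula, at every positive load and temperature (Theorem~\ref{thm:gap}).

Several ideas in the proof come from earlier work. The upper bound adapts the contact-point argument of Mourrat \cite{Mou}, with the load in the role of time. The lower bound combines the cavity scheme of \cite{ASS,CM} with concavity of the one-spin functional, following \cite{CIM}. Fixing the magnetization to deal with external fields is taken from \cite{BM}. Both bounds use Panchenko's synchronization theorem \cite{Pan15}. We treat each pattern as one random potential, as is done for the perceptron \cite{OAI}, so only the scalar overlaps of the binary layers need to be synchronized.

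\section{The variational principle for the DHN}

In Sec.~\ref{sec:def} we define the model and the variational formula. Secs.~\ref{sec:one} and \ref{sec:casc} collect properties of the one-body functionals and of the overlaps. We prove the upper bound in Sec.~\ref{sec:mech} and the matching lower bound in Sec.~\ref{sec:sol}. Constants $C$ do not depend on $N$.

\subsection{Definitions}\label{sec:def}

\begin{Definition}\label{def:model}
Fix $K\ge1$ and positive rationals $\lambda_1,\dots,\lambda_{K+1}$ with sum one, and put $\Lambda=\diag(\lambda_p)$. Layer $p$ has $N_p=\lambda_pN$ neurons, with state $\sigma^p\in\{-1,1\}^{N_p}$. The entries of the patterns $\xi^{\mu,p}\in\{-1,1\}^{N_p}$, $\mu\le L$, are independent Rademacher variables, and $L/N\to\alpha\in(0,\infty)$. Let $B$ be the $K\times(K+1)$ matrix with $(Bx)_l=x_l+x_{l+1}$. For $\beta>0$ set
\[
\phi(x)=\frac\beta2|Bx|^2,\qquad x^\mu_p(\sigma)=\frac{\xi^{\mu,p}\cdot\sigma^p}{\sqrt N}.
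\]
The partition function and the quenched pressure of the DHN are
\[
Z_N=\sum_\sigma\exp\sum_{\mu\le L}\phi(x^\mu(\sigma)),\qquad A_N=\frac1N\E\log Z_N.
\]
We write $q^p_{12}$ for the overlap of two replicas in layer $p$, normalized by $N_p$, and $m_p(\sigma)=N_p^{-1}\sum_i\sigma_i^p$.
\end{Definition}

\begin{Definition}
A \emph{path} is a bounded, nondecreasing, right-continuous map $[0,1)\to[0,\infty)$. Let $\cQ$ be the set of $(K+1)$-tuples of paths bounded by one. It is compact in $L^1$. We call $q\in\cQ$ a \emph{step path} if, for some $k\ge0$,
\[
q=q^{(j)}\ \text{ on }[\theta_j,\theta_{j+1}),\qquad 0=\theta_0<\theta_1<\dots<\theta_{k+1}=1.
\]
We then put $q^{(-1)}=0$ and $q^{(k+1)}=\mathbf 1$. The cases $k=0$ and $k=1$ are RS and 1RSB.
\end{Definition}

\begin{Definition}
For a path $y$ let $\zeta(s)$ be the Lebesgue measure of $\{u:y(u)\le s\}$. Let $\Phi_y$ solve
\[
\partial_s\Phi_y+\tfrac12\big(\partial_x^2\Phi_y+\zeta(s)(\partial_x\Phi_y)^2\big)=0,\qquad \Phi_y(s,x)=\log2\cosh x-\tfrac s2\quad\text{for }s\ge\sup y.
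\]
For $m\in[-1,1]$ and a path $q\le1$, the \emph{neuron functional} is
\[
\cS(m,q)=\sup_y\Big\{\Psi(m,y)+\frac12\int_0^1qy\Big\},\qquad \Psi(m,y)=\inf_{h\in\R}\{\Phi_y(0,h)-mh\}.
\]
We denote the binary entropy by $\ent(m)=\Psi(m,0)$.
\end{Definition}

\begin{Definition}
For $v\in\R^{K+1}$ let $T(v)=B\diag(\lambda_pv_p)B^\top$. This matrix is tridiagonal, with
\[
T(v)_{ll}=\lambda_lv_l+\lambda_{l+1}v_{l+1},\qquad T(v)_{l,l+1}=\lambda_{l+1}v_{l+1}.
\]
For a step path put $D_j=T(q^{(j)}-q^{(j-1)})$ and $X_j=\sum_{i=j}^{k+1}\theta_iD_i$. Thus $X_{k+2}=0$ and $X_0=X_1=T(\mathbf 1-\int q)$. The \emph{pattern functional} is
\begin{equation}\label{eq:G}
\cG(q)=\frac\beta2\tr\big[(I-\beta X_1)^{-1}D_0\big]+\sum_{j=1}^{k+1}\frac1{2\theta_j}\log\frac{\det(I-\beta X_{j+1})}{\det(I-\beta X_j)}
\end{equation}
if $\beta\|X_1\|<1$, and $\cG(q)=+\infty$ otherwise. Finally, with $\cE(m)=\frac\beta2|B\Lambda m|^2$, we set
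\begin{equation}\label{eq:P}
\cF(m,q)=\cE(m)+\sum_p\lambda_p\cS(m_p,q_p)+\alpha\cG(q),\qquad
\cP=\sup_{m\in[0,1]^{K+1}}\ \inf_{q\ \rm step}\cF(m,q).
\end{equation}
\end{Definition}

\subsection{One-body functionals}\label{sec:one}

\begin{Definition}\label{def:rec}
Let $q$ be a step path and $f:\R^{K+1}\to\R$. For $0\le j\le k+1$, let $g_j$ be independent centered Gaussian vectors with covariances $\Sigma_j=\Lambda\diag(q^{(j)}-q^{(j-1)})$. Set
\[
f_{k+2}=f,\qquad f_j(x)=\frac1{\theta_j}\log\E e^{\theta_jf_{j+1}(x+g_j)},\qquad \cG_f(q)=f_0(0),
\]
where the step $j=0$ is a plain expectation. The \emph{tilted chain} is $x_{-1}=0$, $x_j=x_{j-1}+g_j$, with step $j$ reweighted by $\exp\theta_j(f_{j+1}(x_j)-f_j(x_{j-1}))$. We denote its expectation by $\tilde\E$. We call $f$ \emph{regular} if its derivatives of orders one to three are bounded.
\end{Definition}

Differentiating the recursion shows that $\nabla f_{j+1}(x_j)$ is a martingale for the tilted chain, and that
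\begin{equation}\label{eq:dG}
\frac{\partial\cG_f}{\partial q_p^{(j)}}=-\frac{\lambda_p}2(\theta_{j+1}-\theta_j)\,r_p^{(j)},\qquad r_p^{(j)}=\tilde\E\big(\partial_pf_{j+1}(x_j)\big)^2.
\end{equation}
Moreover, $f\mapsto\cG_f(q)$ is increasing and convex, and its derivative is the tilted law of $x_{k+1}$.

\begin{Lemma}\label{lem:reg}
Let $f$ be regular and let $q,q'$ be step paths. With constants depending only on $f$,
\begin{equation}\label{eq:mono}
\cG_f(q')-\cG_f(q)\le C\max_p\max_{0\le u\le1}\int_u^1(q_p-q'_p),
\end{equation}
and $r^{(j)}=\mathsf r(q^{(j)})$ for a map $\mathsf r$, depending on $q$, which is bounded by $C$ and $C$-Lipschitz. In particular, $\cG_f$ extends continuously to $\cQ$, and \eqref{eq:mono} holds there.
\end{Lemma}

\begin{proof}
By the martingale property, $r_p^{(j)}$ is nonnegative, nondecreasing in $j$ and at most $\|\nabla f\|_\infty^2$. As a step function of $u$, it is therefore a positive combination of indicators $1_{[u,1)}$ with bounded total weight. Integrating \eqref{eq:dG} along the segment from $q$ to $q'$ gives \eqref{eq:mono}.

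The Hessian of $f_j$ is the conditional tilted mean of $\nabla^2f$, plus the covariances of the later martingale increments weighted by $\theta_i\le1$. It is thus bounded uniformly in $q$. Hence $r_p^{(j)}-r_p^{(j-1)}\le C\tilde\E|g_j|^2\le C\tr\Sigma_j$. Summing over $j$ gives the Lipschitz bound on the range of $q$, and we extend $\mathsf r$ to the cube.
\end{proof}

For $R\ge1$ choose a smooth even function $\psi_R$, increasing in $R$, such that $\psi_R(t)=t^2/2$ on $[-R,R]$, $0\le\psi_R''\le1$, and $\psi_R''$ has compact support. Put $\phi_R(x)=\beta\sum_l\psi_R((Bx)_l)$. This function is regular and convex, and
\begin{equation}\label{eq:phiR}
0\le\phi_R\le\phi,\qquad|\nabla\phi_R|^2\le8\beta\phi_R.
\end{equation}

\begin{Lemma}\label{lem:quad}
\begin{enumerate}
\item[(a)] For step paths with $\beta\|X_1\|<1$ we have $\cG_\phi=\cG$. With $G_j=\beta B^\top(I-\beta X_j)^{-1}B$, the derivative \eqref{eq:dG} is given by
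\begin{equation}\label{eq:r}
r_p^{(j)}=\sum_{i\le j}(G_i\Sigma_iG_{i+1})_{pp}.
\end{equation}
In particular, $\cG\ge\cG_{\phi_R}\ge0$, and $\cG$ is nonincreasing in $q$.
\item[(b)] For each $\eps>0$, $\cG_{\phi_R}\to\cG$ as $R\to\infty$, uniformly over step paths with $\beta\|X_1\|\le1-\eps$.
\item[(c)] If $q\in\cQ$ and $\sup_R\cG_{\phi_R}(q)<\infty$, then $\beta\|T(\mathbf 1-\int q)\|\le1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Gaussian integration gives $f_j(x)=\frac12x\cdot G_jx+\text{const}$, and the constants add up to \eqref{eq:G}. The $i$th increment of the martingale $G_{j+1}x_j$ has covariance $G_i\Sigma_iG_{i+1}$, which gives \eqref{eq:r}. Raising $q$ lowers $X_1$, so monotonicity follows from \eqref{eq:dG}.

(b) Formula \eqref{eq:G} can be written as
\begin{equation}\label{eq:int}
\cG(q)=\frac\beta2\sum_{j=0}^{k+1}\int_0^1\tr\big[(I-\beta X_{j+1}-\beta t\theta_jD_j)^{-1}D_j\big]\,dt.
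\end{equation}
Applied at $(1+\eps/2)\beta$, this shows that $\cG_{(1+\eps/2)\phi}(q)\le C_\eps$. By convexity in $f$, the chain tilted by $\phi$ satisfies $\tilde\E\phi(x_{k+1})\le C_\eps$ and $\cG_\phi-\cG_{\phi_R}\le\tilde\E(\phi-\phi_R)(x_{k+1})$. Under this chain $Bx_{k+1}$ is a centered Gaussian vector, and the first inequality bounds its covariance. The right side of the second therefore tends to zero uniformly.

(c) For $|z|\le R$ we have $\phi_R(x)\ge\beta z\cdot Bx-\frac\beta2|z|^2$. Applying the recursion to this affine function gives $\cG_{\phi_R}(q)\ge\frac\beta2z\cdot(\beta T(\mathbf 1-\int q)-I)z$.
\end{proof}

We turn to the neurons. For $|m|<1$ let $h$ solve $\partial_x\Phi_y(0,h)=m$. Let $d\mathsf X_s=\zeta(s)\partial_x\Phi_y(s,\mathsf X_s)\,ds+dW_s$ with $\mathsf X_0=h$, where $W$ is a Brownian motion, and put
\[
M_s=\partial_x\Phi_y(s,\mathsf X_s),\qquad U_y(u)=\E M_{y(u)}^2.
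\]
Define $\chi$ by $\chi(s,\partial_x\Phi_y)=\partial_x^2\Phi_y$. Then $dM_s=\chi(s,M_s)\,dW_s$, $0\le\chi\le1$, and $\chi(s,\pm1)=0$. From \cite[(1.12) and Proposition~3.1]{Lop} we take
\begin{equation}\label{eq:chi}
-\partial_s\chi=\chi^2\big(\tfrac12\partial_a^2\chi+\zeta\big),\qquad\tfrac12\partial_a^2\chi+\zeta\le0,\qquad|\partial_a\chi|\le2,
\end{equation}
where $a$ is the second argument of $\chi$. The equation holds on intervals where $\zeta$ is constant. The inequalities are stated there for $\zeta(s)>0$ and extend to $\zeta(s)=0$ by continuity. On uniformly bounded paths, $\Phi_y$, its spatial derivatives and $U_y$ depend continuously on $y\in L^1$ \cite[Section~2]{Lop}.

\begin{Lemma}\label{lem:ising}
\begin{enumerate}
\item[(a)] $\Psi(\cdot,y)$ is even and continuous, and $t\mapsto\Psi(\sqrt t,y)$ is concave on $[0,1]$. The functional $\cS$ is jointly lower semicontinuous.
\item[(b)] For $|m|<1$ and every path $y$, $\ \cS(m,U_y)=\Psi(m,y)+\frac12\int U_y\,y$.
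\item[(c)] For $m\in[0,1]$ we have $\cS(m,q)\ge\ent(m)$. Also, for $0\le m<1$,
\[
\cS(m,q)\ge\frac{(1-m)^2}{\pi(1-\int q)},\qquad\cS(0,q)\ge\log2+\frac14\int q^2.
\]
\item[(d)] If $q=m^2$ on $[0,\theta)$, where $0<\theta\le1$, then $\cS(m,q)\le\ent(m)/\theta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The function $\Psi(\cdot,y)$ is even, finite, concave and upper semicontinuous on $[-1,1]$, hence continuous. So $\cS$ is a supremum of continuous functions. Next,
\[
-\frac1m\,\partial_m\Psi=\frac1m\int_0^m\frac{da}{\chi(0,a)}.
\]
This is nondecreasing in $m>0$, because $\chi(0,\cdot)$ is even and concave.

(b) We show that $\Psi(m,\cdot)$ is concave by the diagonal dominance argument of \cite{CIM}. Let $y$ take the values $0<y_0<\dots<y_k$ on the intervals $[\theta_j,\theta_{j+1})$, and put $U_j=\E M_{y_j}^2$. As in \eqref{eq:dG},
\begin{equation}\label{eq:dPsi}
\partial_{y_j}\Psi=-\tfrac12(\theta_{j+1}-\theta_j)U_j.
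\end{equation}
If $\zeta\le\tilde\zeta$, then $\chi\le\tilde\chi$. Indeed, $w=\chi-\tilde\chi$ vanishes for large $s$ and at $a=\pm1$. At a positive maximum in $a$, \eqref{eq:chi} gives
\[
-\partial_sw=(\chi^2-\tilde\chi^2)\big(\tfrac12\partial_a^2\chi+\zeta\big)+\tilde\chi^2\big(\tfrac12\partial_a^2w+\zeta-\tilde\zeta\big)\le0,
\]
so the maximum principle applies.

For a driftless one-dimensional diffusion with Lipschitz coefficient, the mean of a convex function at a fixed time is convex in the starting point and increases with the coefficient \cite{Hob}. Lowering $y_i$ raises $\zeta$, so $\partial_{y_i}U_j\le0$ for $i\ne j$. Replacing $y$ by $y+c$ with $c>0$ shifts time by $c$ and replaces the starting point $m$ by a random one with mean $m$. Hence $\sum_i\partial_{y_i}U_j\ge0$. The symmetric matrix $-\nabla^2_y\Psi$ thus has nonpositive off-diagonal entries and nonnegative row sums, so it is positive semidefinite. It follows that
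\[
\Psi(m,y')\le\Psi(m,y)-\frac12\int U_y\,(y'-y)
\]
for step functions, and for all paths by approximation. This is (b).

(c) For the first bound take $y=0$. For the second take $y$ constant, use $\Psi(m,y)\ge(1-m)\sqrt{2y/\pi}-y/2$, and optimize. When $m=0$ we have $U_y\le y$, so \eqref{eq:dPsi} gives $\Psi(0,y)\ge\log2-\frac14\int y^2$. The choice $y=q$ gives the third bound.

(d) Let $|m|<1$ and $s_*=\sup y$. We have $\log2\cosh x=x\tanh x+\ent(\tanh x)$ and $\int qy=\int_0^{s_*}\int_{\zeta(s)}^1q\,du\,ds$. It\^o's formula then gives
\[
\Psi(m,y)+\frac12\int qy=\E\,\ent(M_{s_*})+\int_0^{s_*}\Big[\E\chi-\frac{\zeta}2\,\E(1-M_s^2)-\frac12\int_{\zeta}^1(1-q)\Big]ds.
\]
Since $1-m^2\ge\E(1-M_s^2)$, the bracket is at most
\[
\E\Big[\chi-\frac\theta2(1-M_s^2)\Big]\le\frac1{2\theta}\E\frac{\chi^2}{1-M_s^2}=-\frac1\theta\frac{d}{ds}\E\,\ent(M_s).
\]
The total is therefore at most $\ent(m)/\theta$. The case $|m|=1$ follows by lower semicontinuity.
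\end{proof}

\subsection{Cascades and overlaps}\label{sec:casc}

We use three known results.

\textbf{(C1) Cascades} \cite{Pan13,PT}. Let $(v_\gamma)_{\gamma\in\mathbb N^k}$ be the Ruelle cascade with parameters $\theta_1,\dots,\theta_k$. Attach an independent copy of $g_j$ to each vertex of depth $j\le k$, and let $x_\gamma$ be the sum of these marks along $\gamma$. Then $\E\log\sum_\gamma v_\gamma e^{f_{k+1}(x_\gamma)}=f_0(0)$. Given the mark of the root, the variance of this logarithm is bounded in terms of the $\theta_j$ only. Under the averaged Gibbs measure, the branching depth $\gamma\wedge\gamma'$ of two replicas equals $j$ with probability $\theta_{j+1}-\theta_j$. Given this event, their marks follow tilted chains that agree up to step $j$ and then continue independently. The same holds for marks in any space. In particular, independent summands of the exponent contribute additively and remain conditionally independent.

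\textbf{(C2) Synchronization} \cite{Pan15}, \cite[Chapter~2]{Pan13}. Let $R^1,\dots,R^d$ be bounded, jointly weakly exchangeable, positive semidefinite arrays with constant diagonals. Suppose that
\begin{equation}\label{eq:GG}
\ell\,\E[F\,\Gamma_{1,\ell+1}]=\E F\,\E\Gamma_{12}+\sum_{i=2}^{\ell}\E[F\,\Gamma_{1i}]
\end{equation}
for all bounded continuous functions $F$ of the entries among $\ell$ replicas, and all integer powers $\Gamma$ of nonnegative rational combinations of the $R^i$. Then the off-diagonal entries have the joint law of $(\rho^i(\mathsf u_{\ell\ell'}))$. Here each $\rho^i$ is a path, and $\mathsf u$ is the overlap array of the continuous Ruelle cascade with $\mathsf u_{12}$ uniform on $[0,1]$.

\textbf{(C3) Continuity} \cite[Theorems~1.3 and~1.4]{Pan13}. Tilt a Gibbs measure by $\mathcal W=e^F$, where $F$ is a Lipschitz function of finitely many fresh Gaussian processes with bounded covariances. Then $\E\log\langle\mathcal W\rangle$, and the tilted means of bounded continuous observables of finitely many replicas, are continuous in the joint law of the covariance and overlap arrays. For arrays as in (C2) they can thus be computed from (C1), by approximation with step paths. The excess of the diagonal over the top of the path is carried by the last step, which has exponent one.

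The next lemma produces \eqref{eq:GG} at a maximum point, as in \cite{Mou}. Consider a system carrying positive semidefinite kernels $R^1,\dots,R^d$, bounded by one and with constant diagonals. List the powers of their rational convex combinations as $(\Gamma^j)_{j>K+1}$, so that $\Gamma^j$ has degree at most $j$. Let $\mathsf g_j$ be independent centered Gaussian processes with covariances $\Gamma^j$, and put $b=N^{1/3}$. Set
\[
O_j=2^{-j}b^2m_j(\sigma)\quad(j\le K+1),\qquad O_j=2^{-j}b\,\mathsf g_j\quad(j>K+1).
\]
For $\tau\in[0,2]^{\mathbb N}$, let $\varphi(\tau)$ be the log-partition function after $\sum_j\tau_jO_j$ is added to the exponent. Define
\[
\operatorname{pen}(\tau)=b^2\sum_j2^{-j}(\tau_j-1)^2.
\]
Gaussian integration by parts gives $|\partial_j\E\varphi|\le2^{-j}b^2$. So the perturbation changes $\E\varphi$ by $o(N)$, and every maximizer of $\E\varphi-\operatorname{pen}$ lies in $[\frac12,\frac32]^{\mathbb N}$.

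\begin{Lemma}\label{lem:GG}
Suppose that $\sup_\tau\E|\varphi-\E\varphi|\le C\sqrt N$, and that $\tau^N\in[\frac12,\frac32]^{\mathbb N}$ maximizes $\E\varphi-\operatorname{pen}$ up to $O(1)$. Then, at $\tau^N$ and along a subsequence, each $m_p(\sigma)$ converges in probability to a constant, and the arrays converge in law to arrays of the form described in (C2).
\end{Lemma}

\begin{proof}
Fix $j$ and put $c=\partial_j\operatorname{pen}(\tau^N)$. For $0<t\le\frac12$, Jensen's inequality gives
\[
t\langle|O_j-c|\rangle\le\log2+\max_\pm\big\{\varphi(\tau^N\pm te_j)-\varphi(\tau^N)\mp tc\big\}.
\]
By the two hypotheses, the right side has mean at most $C(\sqrt N+b^2t^2)$. With $t=N^{-1/12}$ we obtain $\E\langle|O_j-c|\rangle=o(b^2)$. For $j\le K+1$ this is the first claim. For $j>K+1$, integrate by parts in $\E\langle FO_j\rangle-\E\langle F\rangle\E\langle O_j\rangle$ and divide by $4^{-j}b^2\tau_j^N$. This gives \eqref{eq:GG} for $\Gamma^j$ in the limit.
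\end{proof}

\begin{Remark}\label{rem:conc}
The first hypothesis holds for all systems below. A fresh pattern with a regular potential changes $\varphi$ by $\log\langle e^{f(x)}\rangle$, which is bounded in $L^2$. By the Efron--Stein inequality, or its Poisson version, the patterns contribute variance $O(N)$. Gaussian terms of variance $O(N)$ contribute $O(N)$ by the Poincar\'e inequality. A cascade with fixed parameters contributes $O(1)$ by (C1).
\end{Remark}

\begin{Remark}\label{rem:lind}
Let $f$ be regular, and let $H$ and $\Omega$ not depend on the patterns. The third derivative of $\log\sum_{\sigma\in\Omega}\exp(H(\sigma)+\sum_\mu f(x^\mu))$ in one pattern entry is $O(N^{-3/2})$. Replacing the $O(N^2)$ Rademacher entries by standard Gaussians, one at a time, thus changes its mean by $O(\sqrt N)$, uniformly in $H$ and $\Omega$.
\end{Remark}

\subsection{Mechanical analogy}\label{sec:mech}

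We regard the load as time and the covariance of a cascade field as space. We show that an affine upper bound at time zero propagates to later times.

\begin{Definition}
Fix a regular $f$, a nonempty set $\Omega$ of configurations and an integer $k$, and put $\theta_j=j/(k+1)$. Let $\mathcal C_k$ be the cone of $(K+1)$-tuples of paths that are constant on each $[\theta_j,\theta_{j+1})$. We use the scalar product $(y,z)=\sum_p\lambda_p\int y_pz_p$ and its norm. For $t\ge0$ and $y\in\mathcal C_k$, the interpolating pressure is
\[
\cA_N(t,y)=\frac1N\E\log\sum_\gamma v_\gamma\sum_{\sigma\in\Omega}\exp\Big[\sum_{\mu\le\operatorname{Poi}(tN)}f(x^\mu(\sigma))+\sum_{p,i}\Big(Y_i^p(\gamma)\sigma_i^p-\frac{y_p(\theta_k)}2\Big)\Big].
\]
Here the patterns are Gaussian and their number is Poisson with mean $tN$. The $Y_i^p$ are independent centered Gaussian processes with covariances $y_p(\theta_{\gamma\wedge\gamma'})$. Note that $\cA_N(t,0)$ does not depend on $k$.
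\end{Definition}

\begin{Proposition}\label{prop:HJ}
Let $\Omega_N$, $q^N\in\cQ$ and $S_N\in\R$ be any sequences such that $\cA_N(0,y)+\frac12(q^N,y)\le S_N$ for all $k$ and all $y\in\mathcal C_k$. Then
\[
\cA_N(\alpha,0)\le S_N+\alpha\cG_f(q^N)+o(1).
\]
\end{Proposition}

\begin{proof}
Suppose that along a subsequence the left side exceeds $S_N+\alpha\cG_f(q^N)$ by $2\alpha\eta>0$. We may assume $q^N\to q$. Fix $k$ and $\eps>0$. Add the perturbation of Sec.~\ref{sec:casc} for the kernels $q_{12}^p$ and $\theta_{\gamma\wedge\gamma'}$, and consider
\[
\cA_N(t,y,\tau)+\tfrac12(q^N,y)-S_N-t\big(\cG_f(q^N)+\eta\big)-\eps\|y\|^2-N^{-1}\operatorname{pen}(\tau)
\]
for $t\in[0,\alpha]$, $y\in\mathcal C_k$ and $\tau\in[0,2]^{\mathbb N}$. We have
\[
\partial_t\cA_N=\E\log\langle e^{f(x(\sigma))}\rangle,
\]
where $x$ comes from a fresh pattern, and this derivative is bounded. So the function is at most $C-\eps\|y\|^2$, with $C$ independent of $k$ and $\eps$. It is at most $o(1)$ when $t=0$, and at least $\alpha\eta-o(1)$ at $(t,y)=(\alpha,0)$. It therefore has a maximum point with $t>0$ and $\eps\|y\|\le C\sqrt\eps$.

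Lemma~\ref{lem:GG} applies at this point. Let $q'\in\cQ$ be the limiting paths of the layer overlaps. Maximality in $t$, together with (C3), gives
\begin{equation}\label{eq:contact}
\cG_f(q')\ge\cG_f(q)+\eta.
\end{equation}
The derivative of $\cA_N$ in a direction $z\in\mathcal C_k$ is $-\frac12\sum_p\lambda_p\E\langle q_{12}^p\,z_p(\theta_{\gamma\wedge\gamma'})\rangle$. Each $\mathsf g_j$ is a sum of independent processes in $\sigma$ attached to the ancestors of $\gamma$, so $\gamma\wedge\gamma'$ is still uniform by (C1). By (C2) the derivative then converges to $-\frac12(q',z)$. Maximality in $y$ gives $(q-q',z)\le C\sqrt\eps\,\|z\|$.

Take $z$ equal to $1_{[\theta_j,1)}$ in layer $p$ and zero in the other layers. It follows that $\int_u^1(q_p-q'_p)\le C\sqrt\eps+1/k$ for all $p$ and $u$. By \eqref{eq:mono} this contradicts \eqref{eq:contact} when $\eps$ is small and $k$ is large.
\end{proof}

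It remains to treat the patterns on which $\phi\ne\phi_R$. They are few, but they can carry an extensive energy.

\begin{Proposition}\label{prop:upper}
We have $\limsup_NA_N\le\cP$.
\end{Proposition}

\begin{proof}
\emph{Step 1: slices.} A \emph{slice} is a nonempty set $\Omega$ obtained by dividing each layer into blocks and prescribing the magnetization of each block. Let $m_i$ be the value prescribed for the block of site $i$. Let $\bar m_p\in[0,1]$ be the root mean square of the $m_i$ in layer $p$.

On $\Omega$ we have $\sum_ih_i(\sigma_i-m_i)=0$ whenever $h$ is constant on blocks. Insert this term in the exponent, extend the sum to all configurations, use (C1), and optimize over $h$. With Lemma~\ref{lem:ising}(a), this gives
\[
\cA_N(0,y)\le\frac1N\sum_p\sum_{i\in\text{layer }p}\Psi(m_i,y_p)\le\sum_p\lambda_p\Psi(\bar m_p,y_p).
\]
So Proposition~\ref{prop:HJ} applies with $f=\phi_R$, with $q^N$ nearly minimizing $\cF(\bar m,\cdot)$, and with $S_N=\sum_p\lambda_p\cS(\bar m_p,q_p^N)$. Since $\cG_{\phi_R}\le\cG$ and the sequence of slices is arbitrary,
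\begin{equation}\label{eq:slice}
\cE(\bar m)+\cA_N(\alpha,0)\le\cP+o(1)\qquad\text{uniformly over slices}.
\end{equation}

\emph{Step 2: a covering.} Fix $\delta\in(0,1)$. In the rest of the proof, $C$ depends on neither $\delta$ nor $R$. An $n\times n'$ Rademacher matrix has norm at most $\sqrt n+C\sqrt{n'}+t$ with probability at least $1-2e^{-t^2/C}$ \cite{Ver}. So, outside an exponentially unlikely event, $\sum_\mu|Bx^\mu(\sigma)|^2\le CN$ for all $\sigma$. For each $\sigma$, the patterns with $\phi(x^\mu)\ne\phi_R(x^\mu)$ then lie in a set $S$ of size $\lceil CN/R^2\rceil$.

Take $R$ large in terms of $\delta$. There are then at most $e^{\delta N}$ such sets. Outside another exponentially unlikely event, all the matrices $(\xi^{\mu,p})_{\mu\in S}$ have norm at most $(1+\delta)\sqrt{N_p}$.

Fix $S$, and let $E_p$ be the span of $(\xi^{\mu,p})_{\mu\in S}$. Choose a $\delta$-net of the unit ball of $E_p$ with at most $(3/\delta)^{|S|}$ points. Round the coordinates of each point towards zero to multiples of $\delta/\sqrt{N_p}$. A rounded vector has norm at most one, so it has at most $C(N/\delta^2)^{1/3}$ distinct coordinates. Pick one rounded vector in each layer, use its level sets as blocks, and prescribe the block magnetizations in all possible ways. For large $R$ and $N$, this produces at most $e^{2\delta N}$ slices. They depend only on the patterns in $S$.

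Given $\sigma$, pick in each layer a rounded vector $v$ within $2\delta$ of the direction of the projection $\Pi_p\sigma^p$ of $\sigma^p$ on $E_p$. The corresponding slice containing $\sigma$ satisfies
\[
|\Pi_p\sigma^p|\le v\cdot\sigma^p+2\delta\sqrt{N_p}\le(\bar m_p+2\delta)\sqrt{N_p}.
\]
Hence $(\sum_{\mu\in S}(x_p^\mu)^2)^{1/2}\le(1+\delta)\sqrt N\lambda_p(\bar m_p+2\delta)$. The triangle inequality gives $\sum_{\mu\in S}\phi(x^\mu)\le N(\cE(\bar m)+C\delta)$. Consequently
\begin{equation}\label{eq:cover}
\log Z_N\le C\delta N+\max_{S,\Omega}\big\{N\cE(\bar m)+W_{S,\Omega}\big\},\qquad W_{S,\Omega}=\log\sum_{\sigma\in\Omega}\exp\sum_{\mu\notin S}\phi_R(x^\mu).
\end{equation}

\emph{Step 3: the maximum.} Condition on the patterns in $S$. As a function of the other entries, $W=W_{S,\Omega}$ is nonnegative and convex. By \eqref{eq:phiR},
\[
|\nabla W|^2\le8\beta\Big\langle\sum_{\mu\notin S}\phi_R(x^\mu)\Big\rangle\le8\beta W.
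\]
Thus $\sqrt W$ is quasi-convex and Lipschitz, with a constant independent of $R$. By Talagrand's inequality \cite[Theorem~7.12]{BLM}, it has sub-Gaussian tails with a constant independent of $R$. Since $\E W\le CN$, we get $W\le\E W+C\sqrt\delta N$ with probability at least $1-Ce^{-4\delta N}$.

By Remark~\ref{rem:lind} and $\phi_R\ge0$, we have $\E W\le N\cA_N(\alpha,0)+o(N)$. A union bound over the at most $e^{3\delta N}$ pairs in \eqref{eq:cover}, together with \eqref{eq:slice}, gives $N^{-1}\log Z_N\le\cP+C\sqrt\delta+o(1)$ outside an exponentially unlikely event. As $\log Z_N\le CN^2$ always, we can take expectations and let $\delta\to0$.
\end{proof}

\subsection{Full RSB solution}\label{sec:sol}

For regular $f$ put
\[
V_f(m)=\min_{q\in\cQ}\Big\{\sum_p\lambda_p\cS(m_p,q_p)+\alpha\cG_f(q)\Big\}.
\]
By compactness and Lemma~\ref{lem:ising}(a), the minimum exists and $V_f$ is lower semicontinuous.

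\begin{Proposition}\label{prop:lower}
For $f=\phi_R$ and every $m\in[0,1]^{K+1}$, we have $\liminf_NA_N\ge\cE(m)+V_f(m)$.
\end{Proposition}

\begin{proof}
\emph{Step 1: reduction.} By lower semicontinuity we may assume that all $m_p<1$. Discarding patterns lowers $A_N$, and $V_f$ is continuous in $\alpha$. So we may assume that $\alpha$ is rational and $L=\alpha N+1$. Choose an integer $n$ such that $n_p=\lambda_pn$ and $\alpha n$ are integers. Removing boundedly many neurons and patterns changes $A_N$ by $o(1)$, by the norm bound used above. So we may let $N$ run over multiples of $n$.

Gauge the first pattern to the vector of ones, so that it contributes $N\cE(m(\sigma))$ to the exponent. For $\kappa>0$ put $w(a)=-\frac\kappa2\sum_p\lambda_p(a_p-m_p)^2$. Then $\cE(a)\ge\cE(m)+w(a)-C/\kappa$ on $[-1,1]^{K+1}$. By Remark~\ref{rem:lind},
\begin{equation}\label{eq:red}
A_N\ge\cE(m)-\frac C\kappa+\frac1N\E\log\sum_\sigma\exp\Big[Nw(m(\sigma))+\sum_{\mu\le\alpha N}f(x^\mu)\Big]-o(1),
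\end{equation}
where the patterns are now Gaussian. Perturb this system using the kernels $q_{12}^p$, and let $\mathsf a_N=\max_\tau(\E\varphi-\operatorname{pen})$, attained at $\tau^N$. The pressure in \eqref{eq:red} is $\mathsf a_N/N+o(1)$, and
\[
\liminf_N\frac{\mathsf a_N}N\ge\liminf_N\frac{\mathsf a_{N+n}-\mathsf a_N}n.
\]
We work along a subsequence realizing the right side, and bound $\mathsf a_{N+n}$ from below by using $\tau^N$.

Write the configurations of size $N+n$ as $(\sigma,\epsilon)$. Between the two sizes, the penalties, the magnetization perturbations and the covariances of the Gaussian perturbations differ uniformly by $O(b^2/N)=o(1)$. By Gaussian interpolation, we may use the perturbation of size $N$ in both systems. This changes $\E\varphi$ and averaged bounded observables by $o(1)$.

\emph{Step 2: the base system.} The base system is the system of size $N$ with each $x^\mu$ replaced by $\hat x^\mu=\sqrt{N/(N+n)}\,x^\mu$. This replacement changes $\E\varphi$ by $O(1)$, uniformly in $\tau$, and so does the removal of two patterns. Hence Lemma~\ref{lem:GG} applies to the base system both with and without its first two patterns. Along a further subsequence, $m(\sigma)\to m'$ and the overlaps are described by some $q\in\cQ$. By (C1) and (C3), $m'$ and $q$ are the same in the two systems.

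Define the hidden overlaps
\[
P_{12}^p=\frac1N\sum_\mu\partial_pf(\hat x^\mu(\sigma))\,\partial_pf(\hat x^\mu(\sigma')),
\]
where $\sigma,\sigma'$ are two replicas. Approximate $q$ by step paths. By Lemma~\ref{lem:reg}, their maps $\mathsf r$ converge uniformly along a subsequence to a Lipschitz map, again denoted by $\mathsf r$. Let $F^\mu$ be the $\mu$th summand of $P_{12}^p$. By symmetry among the patterns,
\[
\E\big\langle(P_{12}^p-\alpha\mathsf r_p(q_{12}))^2\big\rangle=\alpha^2\,\E\big\langle(F^1-\mathsf r_p(q_{12}))(F^2-\mathsf r_p(q_{12}))\big\rangle+O(1/N).
\]
Regard the first two patterns as a tilt. In a finite cascade, given the branching depth, $F^1$ and $F^2$ are independent with mean $r_p^{(j)}$. By (C3) the right side therefore tends to zero. Thus $P^p$ is synchronized with the overlaps, and its path is $y_p=\alpha\mathsf r_p(q)$. This path is bounded independently of $\kappa$.

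The same argument with one replica shows that $P_{11}^p$ and $N^{-1}\sum_\mu\partial_p^2f(\hat x^\mu)$ converge in probability to constants. We call these $\bar y_p$ and $d_p$, and put $c=\frac12\sum_pn_p(\bar y_p+d_p)$.

\emph{Step 3: the increment.} In both systems, the first $\alpha N$ pattern variables have the law of $\hat x^\mu+\delta^\mu$, where the $\delta_p^\mu$ are fresh independent Gaussian processes. Their covariance is $n_pq_{12}^p/(N+n)$ at size $N$, and $\epsilon^p\cdot\epsilon'^p/(N+n)$ at size $N+n$. Condition on the base system. For each configuration, Taylor's formula gives
\[
\sum_\mu\big[f(\hat x^\mu+\delta^\mu)-f(\hat x^\mu)\big]=\sum_\mu\nabla f(\hat x^\mu)\cdot\delta^\mu+\frac1{2N}\sum_{\mu,p}n_p\,\partial_p^2f(\hat x^\mu)+O_{L^2}(N^{-1/2}).
\]
The error is uniform over configurations. The left side and the linear term are $O(1)$-Lipschitz functions of standard Gaussians and have bounded means, so all their exponential moments are bounded. We may therefore drop the error in the tilt, and (C3) applies.

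At size $N$, the linear term is Gaussian with covariance $\sum_pn_pq_{12}^pP_{12}^p+o(1)$. The excess of $\E\varphi$ over its value for the base system thus converges to
\[
c-\frac12\sum_pn_p\int q_py_p.
\]
At size $N+n$, the linear term gives each new spin of layer $p$ an independent field with covariance $P_{12}^p+o(1)$. There are also $\alpha n$ fresh patterns, and
\[
(N+n)w(m(\sigma,\epsilon))-Nw(m(\sigma))=nw(m(\sigma))+\sum_{p,i}\kappa\big(m_p-m_p(\sigma)\big)\big(\epsilon_i^p-m_p(\sigma)\big)+O(1/N).
\]
With $h_p=\kappa(m_p-m'_p)$, the excess at size $N+n$ converges to
\[
c+nw(m')+\alpha n\cG_f(q)+\sum_pn_p\big[\Phi_{y_p}(0,h_p)-h_pm'_p\big].
\]
Subtracting the two limits, we find
\begin{equation}\label{eq:ASS}
\liminf_N\frac{\mathsf a_N}N\ge w(m')+\alpha\cG_f(q)+\sum_p\lambda_p\Big[\Phi_{y_p}(0,h_p)-h_pm'_p+\frac12\int q_py_p\Big].
\end{equation}

\emph{Step 4: self-consistency.} The system of size $N+n$, with its own perturbation, is invariant in law under permutations within a layer. So for a new spin of layer $p$ and any continuous $F$,
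\[
\E\langle\epsilon_i^p-m_p(\sigma)\rangle=o(1),\qquad\E\big\langle(\epsilon_i^p\epsilon_i'^p-q_{12}^p)F(q_{12})\big\rangle=o(1).
\]
We evaluate these averages with the tilt of Step 3, using (C1) and (C3). The first gives $m'_p=\partial_x\Phi_{y_p}(0,h_p)$. The second gives $\int(U_{y_p}-q_p)F(q)\,du=0$, where $U_{y_p}$ is taken at magnetization $m_p'$. Since $y_p=\alpha\mathsf r_p(q)$, the quantity $U_{y_p}(u)$ is a continuous function of $q(u)$. Hence $U_{y_p}=q_p$. By Lemma~\ref{lem:ising}(b), the bracket in \eqref{eq:ASS} equals $\cS(m'_p,q_p)$. The right side of \eqref{eq:ASS} is therefore at least $w(m')+V_f(m')$.

The numbers $h_p$ and $m'_p$ have the same sign, which forces $0\le m'_p\le m_p<1$. Also, $\partial_x\Phi_y(0,h)\to1$ as $h\to\infty$, uniformly over bounded $y$. So $h_p$ is bounded independently of $\kappa$. As $\kappa\to\infty$ we get $m'\to m$ and $w(m')\to0$. The claim follows from \eqref{eq:red} and the lower semicontinuity of $V_f$.
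\end{proof}

\begin{Theorem}\label{thm:main}
For the DHN of Definition~\ref{def:model}, with any $K\ge1$ and any $\alpha,\beta>0$, the limit $A=\lim_NA_N$ exists and
\[
A=\sup_{m\in[0,1]^{K+1}}\ \inf_{q\ \rm step}\Big\{\frac\beta2\sum_{l=1}^K(\lambda_lm_l+\lambda_{l+1}m_{l+1})^2+\sum_{p=1}^{K+1}\lambda_p\cS(m_p,q_p)+\alpha\cG(q)\Big\}.
\]
\end{Theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, fix $m$. The functionals minimized in $V_{\phi_R}(m)$ are lower semicontinuous on the compact set $\cQ$ and increase with $R$. So Proposition~\ref{prop:lower} gives one $q\in\cQ$ such that
\[
\liminf_NA_N(\beta)\ge\cE(m)+\sum_p\lambda_p\cS(m_p,q_p)+\alpha\sup_R\cG_{\phi_R}(q).
\]
The left side is finite, so Lemma~\ref{lem:quad}(c) gives $\beta\|T(\mathbf 1-\int q)\|\le1$.

Let $\beta'<\beta$, and let step paths $q^i\le q$ converge to $q$. Then $\cS(m_p,q_p^i)\le\cS(m_p,q_p)$. For large $i$, Lemma~\ref{lem:quad}(b) applies at $\beta'$ with a fixed $\eps$. Since $\phi_R$ increases with $\beta$,
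\[
\limsup_i\cG(q^i)\big|_{\beta'}\le\sup_R\cG_{\phi_R}(q)\big|_\beta.
\]
Taking the supremum over $m$, we obtain $\liminf_NA_N(\beta)\ge\cP(\beta')$. By the norm bound on the patterns, $A_N$ is Lipschitz in $\beta$ uniformly in $N$. Letting $\beta\downarrow\beta'$ completes the proof.
\end{proof}

\begin{Remark}
The formula involves a single vector of Mattis magnetizations. At the level of the pressure, this justifies the single-pattern assumption of \cite{AAAF}.
\end{Remark}

\section{The limits of the scalar scheme for the DHN}

We now compare Theorem~\ref{thm:main} with \cite{AAAF}. In Sec.~\ref{sec:def2} we identify the terms that are missing there. Sec.~\ref{sec:RS} treats the ergodic region, and Sec.~\ref{sec:gap} gives the lower bound at all temperatures.

\subsection{Definitions}\label{sec:def2}

\begin{Definition}
Let $\cG^\circ$ be given by \eqref{eq:G} with every matrix $T(v)$ replaced by its diagonal part. Let $\cF^\circ$ and $\cP^\circ$ be given by \eqref{eq:P} with $\cG^\circ$ in place of $\cG$. We call $\cP^\circ$ the \emph{completed scalar pressure}.
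\end{Definition}

\begin{Remark}
The entry $T(v)_{ll}$ is the quantity $T_l^\lambda(v)$ of \cite{AAAF}. For constant $q$ and $y$, substitute
\begin{equation}\label{eq:hy}
h=\beta B^\top B\Lambda m,\qquad y=\alpha\beta B^\top\bar p
\end{equation}
into the expression optimized in $\cP^\circ$, where $\bar p\in\R^K$ collects the scalar hidden overlaps. The result is the RS pressure of \cite{AAAF}. For one-step paths, $\alpha\cG^\circ$ is the hidden-layer part of their 1RSB pressure. Thus $\cP^\circ$ extends their scheme to arbitrarily many steps. For $K=1$ we have $\cP^\circ=\cP=A$.

The discrepancy for $K\ge2$ originates in the time derivative of their interpolation. In an inner layer, the entry $\xi_i^{\mu,p}$ multiplies the sum $z_\mu^{p-1}+z_\mu^p$ of two hidden spins. Integration by parts therefore produces cross terms between these spins, and these terms are absent in \cite{AAAF}.
\end{Remark}

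\subsection{Replica symmetric solution}\label{sec:RS}

In this subsection we write $T=T(\mathbf 1)$ and assume $\beta\|T\|<1$, which is the range where $\cG(0)$ is finite. Put
\[
G=\beta B^\top(I-\beta T)^{-1}B,\qquad\alpha_c(\beta)=\Big\|\big(\sqrt{\lambda_p\lambda_{p'}}\,G_{pp'}^2\big)_{p,p'}\Big\|^{-1}.
\]
The \emph{ergodic region} is the set of parameters in this range at which $A=\cF(0,0)$.

\begin{Theorem}\label{thm:erg}
If $\beta\|T\|<1$, then
\[
A\le\log2-\frac\alpha2\log\det(I-\beta T),
\]
with equality if and only if $\alpha\le\alpha_c(\beta)$.
\end{Theorem}

\begin{proof}
The right side is $\cF(0,0)$. Take $q_p\equiv m_p^2$. By Lemma~\ref{lem:ising}(d), $\cS(m_p,q_p)\le\ent(m_p)\le\log2-m_p^2/2$. Since $\cG(q)\le\cG(0)$,
\begin{equation}\label{eq:mlarge}
\inf_q\cF(m,q)\le\cF(0,0)-\tfrac12(1-\beta\|T\|)\sum_p\lambda_pm_p^2.
\end{equation}
This proves the inequality.

For every step path, $0\le X_j\le T$ entrywise. The Neumann series then gives $0\le G_j\le G$ entrywise. By \eqref{eq:r}, $r_p^{(j)}\le\sum_{p'}G_{pp'}^2\lambda_{p'}q_{p'}^{(j)}$. Integrate \eqref{eq:dG} along $tq$, $0\le t\le1$, and use Lemma~\ref{lem:ising}(c). This gives
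\begin{equation}\label{eq:quadform}
\cF(0,q)-\cF(0,0)\ge\frac14\int_0^1\Big[\sum_p\lambda_pq_p^2-\alpha\sum_{p,p'}\lambda_p\lambda_{p'}G_{pp'}^2\,q_pq_{p'}\Big]du.
\end{equation}
For $\alpha\le\alpha_c$ the right side is nonnegative, so $A=\cF(0,0)$.

Now let $\alpha>\alpha_c$. By the Perron--Frobenius theorem, the quadratic form in \eqref{eq:quadform} is negative at some vector $v$ with positive entries. Take the constant paths $y_p=tv_p$ and $q_p=U_{y_p}$. At $m=0$ we have $q_p=tv_p+O(t^2)$, and Lemma~\ref{lem:ising}(b) gives $\cS(0,q_p)=\log2+q_p^2/4+O(t^3)$. Also $G_0=G_1=G+O(t)$. So \eqref{eq:quadform} is an equality up to $O(t^3)$, and $\cF(0,q)<\cF(0,0)$ for small $t$.

Fix such a $t$, and let $q_p=U_{y_p}$ vary with $m_p$. By Lemma~\ref{lem:ising}(b), $\cF(m,q)$ is continuous in $m$. It thus stays below $\cF(0,0)$ by a fixed amount in a neighbourhood of $m=0$. Outside that neighbourhood we use \eqref{eq:mlarge}.
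\end{proof}

\begin{Corollary}\label{cor:RS}
Let $K\ge2$, $\beta\|T\|<1$ and $0<\alpha\le\alpha_c(\beta)$. Then the RS self-consistency equations of \cite{AAAF} have only the zero solution, and the RS pressure $A^{\rm RS}$ given there satisfies
\[
A-A^{\rm RS}=\frac\alpha2\log\frac{\prod_l(1-\beta T_{ll})}{\det(I-\beta T)}>0.
\]
\end{Corollary}

\begin{proof}
With \eqref{eq:hy} and a standard Gaussian $J$, the equations are
\[
m_p=\E\tanh(h_p+\sqrt{y_p}J),\qquad q_p=\E\tanh^2(h_p+\sqrt{y_p}J),\qquad\bar p_l=\frac{\beta T(q)_{ll}}{(1-\beta T(\mathbf 1-q)_{ll})^2}.
\]
The last denominator is printed without the square in \cite{AAAF}; our argument covers both versions. Entrywise we have $|m|\le\beta B^\top B\Lambda|m|$. This matrix has spectral radius $\beta\|T\|<1$, so $m=0$.

It follows that $q\le y\le\alpha B^\top\Delta^2B\Lambda q$, where $\Delta=\diag(\beta/(1-\beta T_{ll}))$. Since $G\ge B^\top\Delta B$ entrywise, $G_{pp'}^2\ge(B^\top\Delta^2B)_{pp'}$. The inequality is strict for $(p,p')=(1,3)$, and all entries of $G$ are positive. By the Perron--Frobenius theorem, $\alpha B^\top\Delta^2B\Lambda$ has spectral radius less than $\alpha/\alpha_c\le1$. Hence $q=0$ and $A^{\rm RS}=\log2-\frac\alpha2\sum_l\log(1-\beta T_{ll})$. Hadamard's inequality is strict for the positive definite, non-diagonal matrix $I-\beta T$.
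\end{proof}

\begin{Remark}
For three equal layers, $T$ has eigenvalues $1$ and $1/3$. In the ergodic region,
\[
A=\log2-\frac\alpha2\log\big[(1-\beta)(1-\beta/3)\big],\qquad A^{\rm RS}=\log2-\alpha\log(1-2\beta/3).
\]
As $\beta\uparrow1$ we have $G\sim vv^\top/(2(1-\beta))$ with $v=(1,2,1)$, so $\alpha_c\sim\frac23(1-\beta)^2$. Linearizing the scalar equations above gives instead the critical load $(1-2\beta/3)^2/\beta^2$, which tends to $1/9$. The scalar scheme thus overestimates the critical load by an unbounded factor.
\end{Remark}

\subsection{Arbitrarily many steps of RSB}\label{sec:gap}

\begin{Lemma}\label{lem:gap}
For every step path,
\[
\cG(q)\ge\cG^\circ(q)+\frac{\beta^2}2\sum_{p=2}^K\lambda_p^2\Big(1-\int q_p^2\Big).
\]
\end{Lemma}

\begin{proof}
We may assume $\beta\|X_1\|<1$. Expand \eqref{eq:int} in powers of $\beta$. All the matrices have nonnegative entries, so deleting off-diagonal entries cannot increase any term. By summation by parts, the term of order $\beta^2$ is
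\[
\frac{\beta^2}2\sum_j\tr\big[(X_{j+1}+\tfrac12\theta_jD_j)D_j\big]=\frac{\beta^2}4\Big(\tr T(\mathbf 1)^2-\int_0^1\tr T(q(u))^2\,du\Big).
\]
The off-diagonal entries contribute the stated amount to this term.
\end{proof}

\begin{Theorem}\label{thm:gap}
For the DHN of Definition~\ref{def:model}, with any $K\ge2$ and any $\alpha,\beta>0$, we have $A>\cP^\circ$.
\end{Theorem}

\begin{proof}
Put $c_0=\lambda_2/(\pi(A+1))$. By Theorem~\ref{thm:main}, for each $m$ and each $\eps\in(0,1)$ there is a step path $q$ with $\cF(m,q)\le A+\eps$. All terms of $\cF$ are nonnegative, so Lemma~\ref{lem:ising}(c) gives
\begin{equation}\label{eq:notfrozen}
1-\int q_2\ge c_0(1-m_2)^2.
\end{equation}
By Lemma~\ref{lem:gap}, letting $\eps\to0$,
\[
\inf_q\cF^\circ(m,q)\le A-\tfrac12\alpha\beta^2\lambda_2^2c_0(1-m_2)^2.
\]
It remains to find a uniform gap when $m_2$ is close to one.

Let $C_0>0$ be a Lipschitz constant of $\cE$ in $m_2$. Since $\ent(1-\eta)/\eta\to\infty$ as $\eta\to0$, we can fix $\eta\in(0,1)$ with $\lambda_2\ent(1-\eta)\ge3C_0\eta$. Put $\theta=c_0\eta^2/2$. Suppose that $m_2$ is so close to one that
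\[
m_2\ge1-\eta,\qquad m_2^2\ge1-\theta,\qquad\lambda_2\ent(m_2)/\theta\le C_0\eta.
\]
Let $m'$ be $m$ with its second entry replaced by $1-\eta$, and choose $q'$ with $\cF(m',q')\le A+\eps$. By \eqref{eq:notfrozen}, $1-\int q'_2\ge2\theta$. As $q'_2$ is nondecreasing, $q'_2\le1-\theta$ on $[0,\theta)$.

Let $q$ be $q'$ with its second path replaced by the one equal to $m_2^2$ on $[0,\theta)$ and to $1$ afterwards. Then $q\ge q'$, so $\cG^\circ(q)\le\cG(q)\le\cG(q')$. By parts (c) and (d) of Lemma~\ref{lem:ising},
\[
\cF^\circ(m,q)\le\cF(m',q')+C_0\eta-\lambda_2\ent(1-\eta)+\lambda_2\ent(m_2)/\theta\le A+\eps-C_0\eta.
\]
Letting $\eps\to0$ gives the required gap.
\end{proof}

\section{Conclusions}

For fixed depth and layer proportions, the pressure of the DHN is given by the variational formula of Theorem~\ref{thm:main} at every positive load and temperature. One magnetization and one overlap path per binary layer suffice. The hidden layers, however, must be integrated jointly, and this produces the determinants in \eqref{eq:G}.

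The formula settles how far the scalar scheme of \cite{AAAF} can be improved by further symmetry breaking. Its completion is exact for two layers, and with three or more layers it is strictly too small at every positive load and temperature. Outside the ergodic region, this does not exclude an accidental agreement between $A$ and a particular finite-step stationary value. We have not located the maximizing $m$ at low temperature, so the retrieval boundary remains to be extracted from the formula.

\end{document}
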